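# SHARP CONDITIONS ON THE REMAINDER FOR $L_p$-CONVERGENCE RATES OF STATISTICAL FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## Summary

Let $T(F_n)-T(F)=V_n+R_n$, where $V_n$ is a nondegenerate von Mises statistic of degree two. Under moment conditions on its kernel, we bound the contribution of $R_n$ to the $L_p$-error of the normal approximation, $1\le p\le\infty$. The remainder is dominated by terms each of which omits an initial segment of the sample, and the bound is an explicit functional of their laws and of the omitted fractions. In a normal model the bound is attained up to a constant for all sufficiently small prescribed laws, by remainders which need not be symmetric. Two consequences are sharp among statistical functions: a criterion on the law of $|R_n|$, and a characterization of the nondecreasing weights on the Hoeffding components of $R_n$ which guarantee the rate $n^{-1/2}$. An application to $L$-estimates is given.

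*AMS subject classification:* Primary 60F05; Secondary 62E20, 62G30.

*Key words and phrases:* $L_p$-rates, statistical functions, remainder term, Hoeffding decomposition.

## 1. Introduction and a two-sided theorem

Let $X_1,\dots,X_n$, $n\ge4$, be independent with distribution function (d.f.) $F$ and empirical d.f. $F_n$. Suppose that
$$T(F_n)-T(F)=V_n+R_n,\qquad V_n=n^{-2}\sum_i\sum_l h(X_i,X_l),$$
with $h$ symmetric. Put $g(x)=Eh(x,X_2)$ and $\sigma^2=4Eg^2(X_1)$. Throughout we assume
$$Eh(X_1,X_2)=0,\quad E|h(X_1,X_2)|^{3/2}<\infty,\quad E|h(X_1,X_1)|<\infty,\quad 0<\sigma<\infty.\tag{1.1}$$
Write $S=\sqrt nV_n/\sigma$ and $\Delta=\sqrt nR_n/\sigma$. Let $H_n$ and $G_n$ be the d.f.'s of $S$ and $S+\Delta$, and let $\Phi$ be the standard normal d.f.

Under moment conditions on $h$, Boos and Serfling [5] obtained $\|G_n-\Phi\|_\infty=O(n^{-1/2})$ from $P[|R_n|>C/n]=O(n^{-1/2})$. Ahmad [1] added the hypothesis $ER_n^2=O(n^{-2})$ and reached the same rate in $L_p$, $1\le p<\infty$. Later work weakened the conditions on the kernel: see Friedrich [10] and Borovskikh [6], and Wang [15] for non-uniform bounds. For remainders of unbounded Hoeffding order, van Zwet [16], Friedrich [10] and Chen and Shao [9] gave sufficient conditions in terms of the effect of changing one or two observations. For statistics of fixed order, Bentkus, Jing and Zhou [4] and Jing, Liu, Wang and Zhou [11] obtained finer adjusted approximations, with constants depending on the order.

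This note determines, for each $p$, the largest effect that a small remainder can have, given its size and the portions of the sample on which its parts depend.

Let $\mathcal F_m$ be the $\sigma$-field generated by $X_{m+1},\dots,X_n$. A *cover* of $\Delta$ consists of integers $n/2\ge m_1\ge\dots\ge m_N\ge0$ and finite $\mathcal F_{m_j}$-measurable variables $D_j\ge0$ such that
$$|\Delta|\le D_1+\dots+D_N .$$
The *trivial cover* is $N=1$, $m_1=0$, $D_1=|\Delta|$. Put $t_j=(m_j/n)^{1/2}$ and, for $u,v>0$,
$$\kappa(D,v)=\min_{a\ge0}\Big\{a+E\min\Big(1,\frac{(D-a)_+}{v}\Big)\Big\},\qquad \Lambda(u)=\sum_{j=1}^N\kappa(D_j,u+t_j).\tag{1.2}$$
The first expression is a truncated form of the formula of Rockafellar and Uryasev [14] for expected shortfall.

The function $\Lambda(u)$ is nonincreasing and $u\Lambda(u)$ is nondecreasing, so $\Lambda$ is continuous. Unless all $D_j$ vanish, there is thus a unique $\rho>0$ with $\Lambda(\rho)=\rho$. Define
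$$\lambda_1=\sum_jED_j,\qquad \lambda_p=\Big(\int_\rho^\infty\Lambda(u)^p\,du\Big)^{1/p}\quad(1<p<\infty),\qquad\lambda_\infty=\rho .$$
If all $D_j$ vanish, put $\rho=\lambda_p=0$; we ignore this trivial case in the proofs. For $1<p\le\infty$ and any $a>0$,
$$\tfrac12\rho^{1+1/p}\le\lambda_p\le a^{1+1/p}+\|\Lambda\|_{L_p(a,\infty)},\tag{1.3}$$
because $\Lambda\ge\rho/2$ on $[\rho,2\rho]$ and $\Lambda\le\rho$ on $[\rho,\infty)$.

By the *normal model* we mean $F=\Phi$ and $h(x,y)=(x+y)/2$. There $\sigma=1$ and $H_n=\Phi$.

**THEOREM 1.1.** *Assume (1.1), and let $R_n$ be any measurable function of the sample.*

(i) *For $1\le p\le\infty$ there is a constant $C=C(p,h,F)$ such that, for every $n$ and every cover,*
$$\|G_n-\Phi\|_p\le C\big(\|H_n-\Phi\|_p+n^{-1/2}+\lambda_p\big).$$

(ii) *If also $E|g(X_1)|^3<\infty$ and $E|h(X_1,X_2)|^{5/3}<\infty$, then*
$$\|G_n-\Phi\|_p\le C(n^{-1/2}+\lambda_p).$$

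(iii) *Prescribe any $n/2\ge m_1\ge\dots\ge m_N\ge0$ and any laws on $[0,\infty)$ for $D_1,\dots,D_N$ such that $\rho\le1/16$. In the normal model there are $\mathcal F_{m_j}$-measurable variables $D_j$ with these laws for which $\Delta=\sum_jD_j$ satisfies*
$$\|G_n-\Phi\|_p\ge c_p\lambda_p\qquad\text{for all }1\le p\le\infty .$$
*Here $c_p>0$ depends only on $p$. If $N=1$ and $m_1=0$, then $\Delta$ can be taken to be a function of the sample mean.*

**PROOF.** Let $f^*$ denote the nonincreasing rearrangement of $|f|$. For a random variable it is taken to be zero on $[1,\infty)$. With $|A|$ denoting Lebesgue measure, put
$$\|f\|_{(u)}=\frac1u\sup_{|A|\le u}\int_A|f|=\frac1u\int_0^uf^* .$$
This is a translation invariant norm, nonincreasing in $u$. We have (see [3])
$$f^*(u)\le\|f\|_{(u)}\le\min\big(\|f\|_\infty,\|f\|_1/u\big),\qquad \Big(\int_0^\infty\|f\|_{(u)}^p\,du\Big)^{1/p}\le\frac p{p-1}\|f\|_p,\tag{1.4}$$
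the last being Hardy's inequality, valid for $1<p<\infty$.

(i) For $p=1$ it is enough that $\|G_n-H_n\|_1\le E|\Delta|$. Let $p>1$ and $\delta=n^{-1/2}$. We show in the appendix that there are $K=K(h,F)\ge1$ and events $\Omega_m\in\mathcal F_m$, $1\le m\le n/2$, such that
$$P\Big[\bigcap_m\Omega_m\Big]\ge1-K\delta,\qquad \sup_xP[x\le S\le x+\delta\mid\mathcal F_m]\le Km^{-1/2}\ \text{ on }\Omega_m .\tag{1.5}$$
Let $\Omega_0$ be the sure event.

Fix $u>0$. Let $a_j$ attain the minimum in $\kappa(D_j,u+t_j)$, and put $a=\sum a_j$. Define $D_j'=(D_j-a_j)_+I(\Omega_{m_j})$ if $u<1$, and $D_j'=(D_j-a_j)_+$ if $u\ge1$. Take $\zeta$ uniform on $[0,\delta]$ and independent of the sample, and set
$$S_j=S+\zeta+D_1'+\dots+D_j',\qquad f_j(x)=P[S_{j-1}\le x<S_j].$$
Outside an event of probability at most $K\delta I(u<1)$ we have $S+\Delta\le S_N+a$. Hence
$$G_n(x)\ge H_n(x-a-\delta)-\sum_jf_j(x-a)-K\delta I(u<1).\tag{1.6}$$

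For $|A|\le u$,
$$\int_Af_j=E\int_0^{D_j'}I(S_{j-1}+s\in A)\,ds,$$
and the inner integral is at most $\min(u,D_j')$. Suppose that $t_j>u$, so that $u<1$. The variables $D_1',\dots,D_j'$ are all $\mathcal F_{m_j}$-measurable. By (1.5), on $\Omega_{m_j}$ the conditional density of $S_{j-1}$ given $\mathcal F_{m_j}$ is at most $K/t_j$. The conditional expectation of the inner integral is then also at most $KuD_j'/t_j$. Whether or not $t_j>u$, we obtain
$$\|f_j\|_{(u)}\le2K\,E\min\big(1,D_j'/(u+t_j)\big).$$
Consequently $a+\sum_j\|f_j\|_{(u)}\le2K\Lambda(u)$. Also
$$\|\Phi-\Phi(\cdot-a-\delta)\|_{(u)}\le(a+\delta)\min(1,1/u).$$

Thus (1.6) bounds $(\Phi-G_n)_+$. The same argument with $S-\zeta-D_1'-\dots-D_j'$ bounds $(G_n-\Phi)_+$. Together they give
$$\|G_n-\Phi\|_{(u)}\le2\|H_n-\Phi\|_{(u)}+C\Lambda(u)+C\delta/(1+u).\tag{1.7}$$

Since $G_n$ is monotone and $\Phi'\le1$, we have $\|G_n-\Phi\|_\infty\le\|G_n-\Phi\|_{(\rho)}+\rho$. Taking $u=\rho$ in (1.7) therefore settles $p=\infty$. It also shows that, for every $u>0$,
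$$(G_n-\Phi)^*(u)\le2\|H_n-\Phi\|_{(u)}+C\min(\rho,\Lambda(u))+C\delta/(1+u).$$
Take $L_p(0,\infty)$ norms and apply (1.3) and (1.4).

(ii) This follows from (i) and the following estimate, proved in the appendix under the assumptions of (ii):
$$\|H_n-\Phi\|_p=O(n^{-1/2}),\qquad1\le p\le\infty.\tag{1.8}$$

(iii) *Construction.* Put $W_j=n^{-1/2}\sum_{i>m_j}X_i$. Then $S-W_j$ is $N(0,t_j^2)$ and independent of $\mathcal F_{m_j}$. The variable
$$U_j=2\Phi\big(|W_j|(1-t_j^2)^{-1/2}\big)-1$$
is uniform on $(0,1)$, and $|W_j|\le2U_j$ whenever $U_j\le1/2$.

The difference $X_n-X_{n-1}$ is measurable for every $\mathcal F_{m_j}$ and independent of $(S,W_1,\dots,W_N)$. From it construct independent uniform variables $\omega_1,\dots,\omega_N$. Let $z_j=t_j/2+2\rho$, which is less than $1/2$, and define
$$\theta_j=U_j\ \text{ if }U_j>z_j,\qquad\theta_j=z_j\omega_j\ \text{ otherwise}.$$
Then $\theta_j$ is uniform. If $D_j^*$ is the nonincreasing quantile function of the $j$th prescribed law, $D_j=D_j^*(\theta_j)$ has that law and is $\mathcal F_{m_j}$-measurable. Since $\Delta\ge0$, we have $\|G_n-\Phi\|_1=E\Delta=\lambda_1$.

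*Reduction to one term.* Put $Y_j=D_j^*(z_j\omega_j)$. Then $D_j\le Y_j$, and the law of $Y_j$ is at most $1/z_j$ times that of $D_j$. Let $a_j$ attain the minimum in $\kappa(D_j,t_j+4\rho)$. Then $\sum a_j\le\rho$. As $t_j+4\rho=2z_j$,
$$P\Big[\sum_j(Y_j-a_j)_+>4\rho\Big]\le\sum_jE\min\Big(1,\frac{(Y_j-a_j)_+}{4\rho}\Big)\le\sum_j\frac{2z_j}{4\rho}\,\frac{\kappa(D_j,2z_j)}{z_j}\le\frac12 .$$
Hence $P[\sum Y_j\le5\rho]\ge1/2$.

Fix $u\ge\rho$, and let $B=[-11u,11u]$ and $A=[-11u,16u]$. The interval $[S,S+\Delta)$ is the disjoint union of the intervals $[S,S+D_j)+\sum_{i<j}D_i$. If $\sum_{i<j}Y_i\le5u$, the $j$th of these meets $A$ in measure at least $|B\cap[S,S+D_j)|$. That event has probability at least $1/2$ and is independent of $(S,D_j)$. Therefore
$$\int_A(\Phi-G_n)=E|A\cap[S,S+\Delta)|\ge\frac12\sum_j\int_0^\infty P[D_j>s,\ S+s\in B]\,ds.\tag{1.9}$$

*One term.* Fix $j$ and write $v=u+t_j$ and $\mu(s)=P[D_j>s]$. Let $0<s<v$ and $r=\frac12\min(v,\mu(s))$. On the $\mathcal F_{m_j}$-measurable event $\{\theta_j<r\}$ we have $D_j>s$ and
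$$U_j\le\max(r,z_j)\le\min(1/2,2v),$$
whence $|W_j+s|\le5v$.

On this event, $P[S+s\in B\mid\mathcal F_{m_j}]\ge cu/v$ with $c$ absolute. Indeed, if $t_j\le u$, it suffices that $|S-W_j|\le u$. If $t_j>u$, the conditional density of $S+s$ on $[-u,u]$ is at least $\Phi'(11)/t_j$. So the $j$th integral in (1.9) is at least $cu\bar\kappa/2$, where
$$\bar\kappa=\frac1v\int_0^v\min(v,\mu(s))\,ds .$$

We claim that $\kappa(D_j,v)\le2\bar\kappa$. Let $b=\inf\{s\ge0:\mu(s)\le v\}$. If $b\ge v$, then $\bar\kappa=v\ge u\ge\Lambda(u)\ge\kappa(D_j,v)$. If $b<v$, then $\bar\kappa=b+v^{-1}\int_b^v\mu$, and
$$\kappa(D_j,v)\le b+v^{-1}\int_b^{b+v}\mu\le\bar\kappa+b\le2\bar\kappa .$$

Since $|A|=27u$, summation over $j$ gives an absolute $c'>0$ such that
$$\|G_n-\Phi\|_{(u)}\ge\|G_n-\Phi\|_{(27u)}\ge c'\Lambda(u),\qquad u\ge\rho .$$
Now (1.4) yields the assertion for $1<p\le\infty$. When $N=1$ no reduction is needed, and the one-term estimate holds with $\theta_1=U_1$. If $m_1=0$, this is a function of the sample mean. The proof is complete.

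For a continuous $F$, the empirical d.f. determines $n$ almost surely. Any sequence of symmetric remainders is then produced by a single functional $T$. Thus Theorem 1.1 settles what can be inferred for statistical functions from the law of $|R_n|$ alone. For $D\ge0$, write $|D|_p=(ED^p)^{1/p}$ and put
$$\tau_p(D)=\inf_{a\ge0}\Big\{|D\wedge a|_p+\Big(\int_a^\infty P[D>s]^p\,ds\Big)^{1/p}\Big\},\qquad\tau_\infty(D)=\inf_{a\ge0}\{a+P[D>a]\}.$$

**COROLLARY 1.1.** *Let $1\le p\le\infty$ and $\varepsilon_n\ge1/n$. Under the assumptions of Theorem 1.1 (ii),*
$$\tau_p(|\Delta|)=O(\varepsilon_n^{1/2})\quad\text{implies}\quad\|G_n-\Phi\|_p=O(\varepsilon_n^{1/2}).$$
*Conversely, let a sequence of nonnegative variables tend to zero in probability and violate this condition. Then in the normal model there is a statistical function for which $\Delta$ has the laws of these variables and the conclusion fails.*

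**PROOF.** It suffices to show that, for the trivial cover $D=|\Delta|$, the quantities $\lambda_p$ and $\tau_p(D)$ are comparable. (Convergence in probability gives $\rho\to0$, as needed for part (iii).) Both equal $ED$ when $p=1$, so let $p>1$.

Use $(D\wedge a)^*(u)$ as the competitor in (1.2). This gives
$$\kappa(D,u)\le\frac1u\int_0^u(D\wedge a)^*(s)\,ds+\frac1u\int_0^uP[D>a+s]\,ds .$$
By (1.4), $\lambda_p\le C_p\tau_p(D)$.

For $u\ge\rho$, the minimizer $a$ in $\kappa(D,u)$ satisfies $a\le\rho\le u$. Hence $P[D>2u]\le\kappa(D,u)$. Moreover $D\wedge\rho\le a+\min(u,(D-a)_+)$, so Markov's inequality gives $(D\wedge\rho)^*(u)\le\kappa(D,u)$. Evaluating the expression in $\tau_p$ at $2\rho$ and using (1.3), we get $\tau_p(D)\le8\lambda_p$.

*Remark 1.1.* Take $\varepsilon_n=1/n$. The condition of the corollary holds for all $p$ if $P[|R_n|>C/n]=O(n^{-1/2})$ and $E|R_n|=O(1/n)$, since
$$\int_a^\infty P[D>s]^p\,ds\le P[D>a]^{p-1}ED.$$
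This contains Theorem 1.1 of [1] at the rate $n^{-1/2}$, whose proof uses a third moment of $h$. For finite $p$ we also have $\tau_p(D)\le|D|_p$, so that $E|R_n|^p=O(n^{-p})$ suffices by itself.

For slower rates, the remainder must be measured on the scale $(\varepsilon_n/n)^{1/2}$. The scale $\varepsilon_n$ printed in [1] is too large, as $R_n=\varepsilon_n=n^{-1/2}$ shows.

*Remark 1.2.* The endpoints $p=1$ and $p=\infty$ of Corollary 1.1 are classical; for extremal couplings in the latter case see Makarov [12]. Conditioning on part of the sample is a device of Callaert and Janssen [7]. Placing the large values of a remainder near one level of the linear part, as in (iii), is the idea of Example 4.1 of [9] and Example 1 of [4]. Nested exceptional events controlled by Doob's inequality, as in (1.5), also occur in [11].

For the trivial cover no assumption on the dependence of $R_n$ is made. For other covers, the extremal remainder in (iii) need not be symmetric.

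## 2. Application to symmetric statistics

A *dyadic cover* is one with $m_j=\lfloor n2^{-j}\rfloor$, $1\le j\le N$, where $N$ is the first index with $m_N=0$. We put $m_0=n$. The exponent in the next lemma is that of the one-dimensional Besov embedding theorem.

**LEMMA 2.1.** *Let $1\le q<p\le\infty$. For a dyadic cover put $b_j=2^{j(1/q-1/p)/2}|D_j|_q$. Then, with $C=C(p,q)$,*
$$\lambda_p\le n^{-1/2}+C\Big(\sum_jb_j^p\Big)^{1/p}\quad(p<\infty),\qquad\lambda_\infty\le n^{-1/2}+C\sum_jb_j .$$
*In particular, for all $1\le p\le\infty$,*
$$\lambda_p\le n^{-1/2}+C_p\sum_j2^{j/2}ED_j.\tag{2.1}$$

**PROOF.** The competitor $D^*(v)$ in (1.2) and Hölder's inequality give
$$\kappa(D,v)\le v^{-1}\int_0^vD^*\le v^{-1/q}|D|_q.$$
For $u\ge n^{-1/2}$ we have $2(u+t_j)\ge u+2^{-j/2}$, and hence
$$\Lambda(u)\le C\sum_j(u+2^{-j/2})^{-1/q}|D_j|_q .$$
Apply (1.3) with $a=n^{-1/2}$. The case $p=\infty$ is immediate.

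Let $p<\infty$. For $u\ge n^{-1/2}$ with $2^{-(i+1)/2}<u\le2^{-i/2}$, $i\in\mathbb Z$,
$$2^{-i/(2p)}\Lambda(u)\le C\sum_{j\le i}2^{-(i-j)/(2p)}b_j+C\sum_{j>i}2^{-(j-i)(1/q-1/p)/2}b_j .$$
Young's inequality for sequences gives the result. Finally, (2.1) follows on taking $q=1$, and is trivial for $p=1$.

Now let $R_n$ be symmetric and square integrable. Let $\gamma_k=\gamma_{k,n}$ be the second moment of the part of order $k$ in the Hoeffding decomposition of $\Delta$. Thus $\gamma_0=(E\Delta)^2$ and $\sum_k\gamma_k=E\Delta^2$. For a fixed nondecreasing sequence of positive weights $w_0,w_1,\dots$, consider the condition
$$\sum_{k=0}^nw_k\gamma_k=O(1/n).\tag{2.2}$$
The hypothesis of van Zwet [16] corresponds to $w_k\asymp(k+1)^2$. The mean square bound (2.9) of Chen and Shao [9] gives the rate $n^{-1/2}$ in every $L_p$ with $w_k=k+1$. Ahmad's moment condition is $w_k=1$.

Call the weights *sufficient for $p$* if (2.2) implies $\|G_n-\Phi\|_p=O(n^{-1/2})$ for every statistical function satisfying the assumptions of Theorem 1.1 (ii).

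**THEOREM 2.1.** *Let $w_k$ be positive and nondecreasing.*

(i) *For $1\le p\le2$ the weights are always sufficient.*

(ii) *For $2<p<\infty$ they are sufficient if and only if $\liminf_kw_k/k^{1/2-1/p}>0$.*

(iii) *For $p=\infty$ they are sufficient if and only if $\sum_{k\ge1}k^{-1/2}/w_k<\infty$.*

**PROOF.** Part (i) follows from Corollary 1.1, since $\tau_p(D)\le|D|_2$ for $p\le2$.

*Sufficiency.* Put $M_0=0$, $M_j=E(\Delta\mid\mathcal F_{m_j})$ and $D_j=|M_j-M_{j-1}|$. This is a dyadic cover. A random $k$-subset of $\{1,\dots,n\}$ meets $\{1,\dots,m\}$ with probability at most $km/n$. By symmetry and orthogonality, for $j\ge2$,
$$ED_j^2\le E(\Delta-M_{j-1})^2\le\sum_k\gamma_k\min(1,k2^{1-j}).$$
Also $ED_1^2\le\sum\gamma_k$. With $\Gamma_i=\sum_{2^i\le k+1<2^{i+1}}\gamma_k$, it follows that
$$ED_j^2\le4\sum_{i\ge0}\Gamma_i\min(1,2^{i-j}),\qquad j\ge1 .$$

Apply Lemma 2.1 with $q=2$, and write $\nu=1/2-1/p$. For $2<p<\infty$,
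$$\Big(\sum b_j^p\Big)^{2/p}\le\sum_j2^{j\nu}ED_j^2\le C\sum_i2^{i\nu}\Gamma_i\le C\sum_kw_k\gamma_k .$$
For $p=\infty$,
$$\sum_jb_j\le C\sum_i2^{i/4}\Gamma_i^{1/2}\le C\Big(\sum_kw_k\gamma_k\Big)^{1/2}\Big(\sum_i\frac{2^{i/2}}{w_{2^i-1}}\Big)^{1/2}.$$
By monotonicity, the last series converges when $\sum k^{-1/2}/w_k$ does. Theorem 1.1 (ii) now gives the rate.

*Necessity.* Work in the normal model, and put $\varphi=\Phi'$. Let $P_l$ be the orthonormal Hermite polynomials. For $f=\sum_{l\le L}a_lP_l$, put $|f|_w^2=\sum w_la_l^2$ and take $\Delta=n^{-1/2}f(S)$.

The variable $P_l(S)$ is a linear combination of the orthonormal products $\prod_iP_{l_i}(X_i)$ with $\sum l_i=l$. Each such product is a Hoeffding component of order at most $l$. Hence $\sum w_k\gamma_k\le|f|_w^2/n$.

If $\chi'$ is smooth with compact support, then
$$\sqrt n\int\chi'\,(\Phi-G_n)=\sqrt n\,E[\chi(S+\Delta)-\chi(S)]\to\int\chi' f\varphi .$$
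By duality, $\liminf\sqrt n\|G_n-\Phi\|_p\ge\|f\varphi\|_p$. Suppose there were polynomials $f_i$ with $|f_i|_w=1$ and $\|f_i\varphi\|_p\to\infty$. Use $f_i$ at sufficiently large sample sizes $n_1<n_2<\dots$, and $R_n=0$ at all others. Then (2.2) holds while the rate fails. Sufficient weights therefore satisfy
$$\|f\varphi\|_p\le C|f|_w\quad\text{for all polynomials }f.\tag{2.3}$$

We have $P_l(0)=0$ for odd $l$, and $P_l(0)^2=2^{-l}\binom l{l/2}\asymp(l+1)^{-1/2}$ for even $l$.

For $p=\infty$ choose $a_l=P_l(0)/w_l$. Then
$$f(0)=|f|_w^2=\sum_{l\le L}P_l(0)^2/w_l,$$
and (2.3) shows that this is bounded in $L$. As $w_l$ is monotone, $\sum k^{-1/2}/w_k<\infty$.

For $p<\infty$ choose $a_l=P_l(0)$. Then $s=f(0)=\sum a_l^2\asymp L^{1/2}$, and $\int(f')^2\varphi=\sum la_l^2\le Ls$. For $|x|\le1$, the Cauchy–Schwarz inequality gives $|f(x)-s|\le C(|x|Ls)^{1/2}$. Thus $f\ge s/2$ for $|x|\le cL^{-1/2}$, and $\|f\varphi\|_p\ge csL^{-1/(2p)}$. Since $|f|_w^2\le w_Ls$, (2.3) gives $w_L\ge cL^{1/2-1/p}$. This proves the theorem.

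*Remark 2.1.* For the Berry–Esseen rate, the exponents $2$ of [16] and $1$ of [9] are thus lowered to $1/2$, apart from a logarithmic factor. Weights of order $k^{1/2}(\log k)^{\beta}$ are sufficient exactly when $\beta>1$. Ahmad's condition $ER_n^2=O(n^{-2})$, without his tail condition, is sufficient exactly when $p\le2$.

These comparisons concern mean square conditions. We do not claim that Theorem 1.1 contains the first-moment inequality (2.5) of [9], or the adjusted approximations of [4] and [11].

## 3. Application to $L$-estimates

As an illustration, let $T(F)=\int_0^1F^{-1}(u)J(u)\,du$, with $J$ bounded and measurable and $E|X_1|<\infty$. Put $\Psi(u)=\int_0^uJ$ and
$$\alpha(y)=-\int[I(y\le x)-F(x)]\,J(F(x))\,dx .$$
We take $h(x,y)=(\alpha(x)+\alpha(y))/2$, so that $\sigma^2=E\alpha^2(X_1)$. As in [5],
$$R_n=-\int\big[\Psi(F_n)-\Psi(F)-J(F)(F_n-F)\big]\,dx .$$
All integrals may be restricted to $\{x:0<F(x)<1\}$, outside which $F_n=F$ almost surely.

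**CONDITION A.** For some $0<\beta\le1$ and some Borel function $M:(0,1)\to[0,\infty]$,
$$|\Psi(v)-\Psi(u)-J(u)(v-u)|\le M(u)|v-u|^{1+\beta}\qquad(0<u<1,\ 0\le v\le1),$$
and $\int M(F)\,[F(1-F)]^{(1+\beta)/2}\,dx<\infty$.

**THEOREM 3.1.** *Let $J$ be bounded and measurable, $E|X_1|<\infty$, $\sigma>0$ and $E|\alpha(X_1)|^3<\infty$. Under Condition A,*
$$\|G_n-\Phi\|_p=O(n^{-\beta/2}),\qquad1\le p\le\infty .$$

**PROOF.** Put $r=1+\beta$, and define a seminorm by $\|f\|^r=\int M(F)|f|^r\,dx$. Then $|R_n|\le\|F_n-F\|^r$. For the dyadic $m_j$, write $F_n-F=\sum_jY_j$, where
$$Y_j(x)=n^{-1}\sum_{m_j<i\le m_{j-1}}[I(X_i\le x)-F(x)].$$
As $r\le2$, the binomial variance and Condition A give $E\|Y_j\|^r\le C(2^{-j}/n)^{r/2}$.

By Hölder's inequality, $(\sum\|Y_j\|)^r\le C\sum2^{j\beta/4}\|Y_j\|^r$. So $D_j=C\sqrt n\,2^{j\beta/4}\|Y_j\|^r$, with a suitable $C$, is a dyadic cover. It satisfies
$$\sum_j2^{j/2}ED_j\le Cn^{-\beta/2}\sum_j2^{-j\beta/4}.$$
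Apply (2.1) and Theorem 1.1 (ii).

*Remark 3.1.* If $J$ is Lipschitz, Condition A holds with $\beta=1$ and constant $M$, because $E|X_1|<\infty$. No derivative of $J$ is required, in contrast to [1]. The hypothesis $EX_1^2<\infty$ of Theorem 3.3 of [9] is not needed for the rate.

## Appendix

Put $\psi(x,y)=h(x,y)-g(x)-g(y)$. Then $S=2Z/(\sigma\sqrt n)$, where
$$Z=\sum_ig(X_i)+n^{-1}\sum_{i<l}\psi(X_i,X_l)+n^{-1}\sum_id(X_i)\tag{A.1}$$
and $d(x)=\psi(x,x)/2$. We use repeatedly the von Bahr–Esseen inequality [2]: for martingale differences and $1\le r\le2$, $E|\sum\xi_i|^r\le2\sum E|\xi_i|^r$.

**PROOF OF (1.5).** The argument applies to (A.1) with any integrable $d$. Let $\|\cdot\|$ be the norm of $L_{3/2}(F)$, and put
$$\eta_k(x)=n^{-1}\sum_{l>k}\psi(x,X_l).$$
Then $E\|\eta_k-\eta_m\|^{3/2}\le Cn^{-1/2}$ for $0\le k\le m\le n$.

Since $g$ is not constant, there are $0<a<b$ and $\pi_0>0$ with
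$$P[a\le|g(X_1)-g(X_2)|\le b]\ge2\pi_0.$$
Choose $\epsilon>0$ so small that $\|\eta\|\le2\epsilon$ implies $P[|\eta(X_1)-\eta(X_2)|>a/2]\le\pi_0$. For every such nonrandom $\eta$, symmetrization gives
$$|Ee^{\mathrm i\theta(g+\eta)(X_1)}|\le e^{-c\theta^2},\qquad|\theta|\le1/b .$$

Set $\Omega_m=\{\|\eta_m\|\le\epsilon\}$. As $m$ decreases, $\|\eta_m\|^{3/2}$ is a submartingale. Doob's inequality gives the first assertion of (1.5).

Let $1\le k\le m$. Up to an $\mathcal F_k$-measurable term, $Z$ equals $\sum_{i\le k}(g+\eta_k)(X_i)+r_k$, where
$$r_k=n^{-1}\sum_{i<l\le k}\psi(X_i,X_l)+n^{-1}\sum_{i\le k}d(X_i).$$
This variable is independent of $\mathcal F_k$, and $E|r_k|\le Ck^{4/3}/n$. Moreover $\eta_k-\eta_m$ is independent of $\mathcal F_m$, and its norm exceeds $\epsilon$ with probability at most $Cn^{-1/2}$. Conditioning first on $\mathcal F_k$, we find on $\Omega_m$ that
$$|E(e^{\mathrm i\theta Z}\mid\mathcal F_m)|\le e^{-ck\theta^2}+C|\theta|k^{4/3}/n+Cn^{-1/2},\qquad|\theta|\le1/b .$$

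For $y=|\theta|\sqrt m\ge1$, choose $k=\lceil my^{-7/4}\rceil$. The right side is then at most
$$e^{-cy^{1/4}}+Cy^{-4/3}+Cn^{-1/2}.$$
For $y<1$ use the bound $1$. The integral of the left side over $|\theta|\le1/b$ is thus at most $Cm^{-1/2}$.

Esseen's concentration inequality (see [13], Chapter 1) states that
$$\sup_xP[x\le Z\le x+\ell]\le C\max(\ell,b)\int_{|\theta|\le1/b}|Ee^{\mathrm i\theta Z}|\,d\theta .$$
Apply it conditionally with $\ell=\sigma/2$.

**PROOF OF (1.8).** No novelty is claimed for these kernel conditions. By interpolation it suffices to treat $p=\infty$ and $p=1$.

*The case $p=\infty$.* Let $U_n$ be the $U$-statistic with kernel $h$. Under the assumptions of (ii), the d.f. of $\sqrt nU_n/\sigma$ is uniformly within $O(n^{-1/2})$ of $\Phi$; see Friedrich [10] and (1.3) of [4]. The same then holds for $V_n^0=(1-1/n)U_n$.

The statistic $V_n^0$ corresponds to (A.1) with $d=-g$. So (1.5), and with it Theorem 1.1 (i), is valid with $V_n^0$ in place of $V_n$. The standardized difference $\sqrt n(V_n-V_n^0)/\sigma$ has the dyadic cover
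$$D_j=\sigma^{-1}n^{-3/2}\sum_{m_j<i\le m_{j-1}}|h(X_i,X_i)|,$$
for which $\sum2^{j/2}ED_j=O(n^{-1/2})$. Now use (2.1).

*The case $p=1$.* The last sum in (A.1) contributes $O(n^{-1/2})$ to $S$ in mean and may be dropped. What remains is $\hat S=W+Q$, where $W=\sum\xi_i$, $Q=\sum_{i<l}Q_{il}$ and
$$\xi_i=\frac{2g(X_i)}{\sigma\sqrt n},\qquad Q_{il}=\frac{2\psi(X_i,X_l)}{\sigma n^{3/2}} .$$
Put $Q_i=\sum_{l>i}Q_{il}$. Then $E|Q|^{5/3}=O(n^{-1/2})$ and $|Q_i|_{5/3}=O(n^{-9/10})$.

By Stein's method ([8], Lemma 2.4), it suffices to prove
$$E[\hat Sf(\hat S)-f'(\hat S)]=O(n^{-1/2})$$
uniformly over $f$ with $|f|,|f'|,|f''|\le2$.

First, $|EQ[f(\hat S)-f(W)]|\le CE|Q|^{5/3}$. By the degeneracy of $\psi$,
$$EQ_{12}f(W)=EQ_{12}[f(W)-f(W-\xi_1)-f(W-\xi_2)+f(W-\xi_1-\xi_2)].$$
In absolute value this is at most $2|Q_{12}|_{3/2}|\xi_1|_3^2=O(n^{-5/2})$. Hence $EQf(\hat S)=O(n^{-1/2})$.

Next write $\hat S=S'+\xi_1+Q_1$ and $S'=S''+\xi_2+Q_2$. Here $S'$ does not involve $X_1$, and $S''$ involves neither $X_1$ nor $X_2$. Since $|f(y+z)-f(y)-zf'(y)|\le C|z|^{10/9}$,
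$$EWf(\hat S)=nE\xi_1f(S'+\xi_1)+n(n-1)E\xi_1Q_{12}f'(S'+\xi_1)+O\big(n|\xi_1|_3|Q_1|_{5/3}^{10/9}\big).$$
The error term is $O(n^{-1/2})$. By Taylor's formula, the first term is
$$Ef'(S')+O(n^{-1/2})=Ef'(\hat S)+O(n^{-1/2}).$$

For the second term, note that $E\xi_1Q_{12}f'(S''+\xi_1)=0$. It is therefore at most
$$Cn^2E|\xi_1Q_{12}|\big(|\xi_2|+|Q_2|^{2/3}\big)\le Cn^2|Q_{12}|_{5/3}|\xi_1|_{5/2}\big(|\xi_2|_{5/2}+|Q_2|_{5/3}^{2/3}\big)=O(n^{-1/2})$$
in absolute value. Here we used Hölder's inequality and the independence of $\xi_1$ from $(\xi_2,Q_2)$. This proves (1.8).
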